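# A Cauchy Smoothed Functional Algorithm that Learns Its Smoothing Parameter and Converges to a Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed functional algorithms minimize a function from noisy measurements taken at randomly perturbed points. The algorithm of Mondal, Prashanth and Bhatnagar uses truncated Cauchy perturbations and a prescribed smoothing parameter. We show that the discarded tail carries global information, which is recovered when the smoothing parameter is also updated by stochastic gradient descent. Almost surely, every limit point of the resulting algorithm has smoothing parameter zero and satisfies both $\nabla f=0$ and the non-local condition $(-\Delta)^{1/2}f\le0$. Conversely, every non-degenerate local minimizer that satisfies this inequality strictly is reached with positive probability. Applied to $-e^{-\beta f}$ with a large fixed $\beta$, the algorithm converges almost surely to a global minimizer of $f$, at the rate $k^{-1/3}$, whenever the global minimizers are non-degenerate. No scheme with truncated perturbations and a vanishing smoothing parameter has this property. The main tool is that a Cauchy update preserves volume to first order, which excludes all saddle points of the smoothed objective at positive scale, including degenerate ones.

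## 1 Introduction

We study the problem of finding a minimizer of
$$f(x)=\mathbb E[F(x,\xi)],\qquad x\in\mathbb R^d,\tag{1}$$
where $f$ is smooth and non-convex, and only noisy values $F(x,\xi)$ can be observed. We write $f^*=\inf f$.

Kiefer and Wolfowitz (1952) treated this problem by stochastic approximation with finite differences. Schemes that perturb all coordinates at once include SPSA (Spall, 1992) and the smoothed functional (SF) method (Katkovnik and Kulchitsky, 1972). An SF algorithm follows a noisy gradient of $g_\delta(x)=\mathbb E f(x+\delta u)$, where $u$ is a random perturbation and $\delta$ is the smoothing parameter. The usual choice of $u$ is Gaussian (GSF). Cauchy and related laws appear in Styblinski and Tang (1990) and Ghoshdastidar et al. (2012).

The TCSF algorithm of Mondal et al. (2022) draws $u$ from the Cauchy law restricted to the unit ball and lets $\delta$ decrease on a fixed schedule. Truncation makes the moments of $u$ finite, and the analysis leads to local minima and the rate $k^{-1/3}$.

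We ask what is lost in this truncation. As $\delta\to0$, the derivative of $g_\delta(x)$ in $x$ tends to $\nabla f(x)$ with or without the tail. The derivative in $\delta$ behaves differently. It tends to zero under truncation, and otherwise to an integral of $f$ over the whole space. *Which minima can the algorithm converge to if it keeps the tail and follows this second partial derivative as well?*

**Our contributions.**

*(a) Selection of minima:* We update $(x,\delta)$ jointly. Almost surely, all limit points satisfy $\delta=0$, $\nabla f(x)=0$ and $(-\Delta)^{1/2}f(x)\le0$ (Theorem 1). No strict saddle assumption is made.

*(b) A converse:* Each non-degenerate local minimizer with $(-\Delta)^{1/2}f<0$ is the limit with positive probability (Theorem 2). The sign of the half-Laplacian therefore decides which of these minimizers are traps.

*(c) Convergence rate:* The learned parameter becomes asymptotic to the TCSF schedule, and the rate $k^{-1/3}$ is retained (Theorem 3).

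*(d) Global convergence:* When the algorithm is run on $-e^{-\beta f}$, its iterates are bounded, and every limit point has value within $\frac{d+1}{2\beta}\log\beta+O(1/\beta)$ of $f^*$. The constant $(d+1)/2$ is sharp. If $f^*$ is an isolated stationary value, a finite $\beta$ gives exact global convergence (Theorem 4 and Proposition 4).

*(e) Necessity of the tail:* With truncated perturbations, no rule for choosing $\delta$ can achieve (d) (Proposition 3).

**Comparison to related works.** Iwakiri et al. (2022) update the location and scale of a Gaussian smoothing in one loop. They force the scale to decrease and obtain approximate stationarity. Wierstra et al. (2011) adapt the location and scale of heavy-tailed search distributions and study the method experimentally. Joint adaptation is thus an existing idea. To our knowledge, its limit points under Cauchy smoothing have not been determined.

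The exponential transform is also known. Xu (2024) shows that Gaussian smoothing of the transformed objective leads to a neighborhood of a unique global optimizer. Xu (2025) adds a decreasing schedule, and Jang et al. (2026) allow other transforms and heavy-tailed kernels. These guarantees are approximate, and the user sets the smoothing parameter. Theorem 4 gives exact almost sure convergence from noisy measurements, with a rate, and allows several global minimizers.

Annealing recursions (Gelfand and Mitter, 1991) converge globally in probability under logarithmically slow cooling. Yakowitz (1993) and Dippon and Fabian (1994) obtain global convergence at local rates by adding a separate search of the domain. Our algorithm is a single gradient recursion in $d+1$ variables.

Trap avoidance in the manner of Pemantle (1990) requires a linearly unstable equilibrium, which our volume argument does not. The relation between the Cauchy kernel, harmonic functions and $(-\Delta)^{1/2}$ is classical; see Caffarelli and Silvestre (2007). The absence of local minima of harmonic functions has been used in path planning (Connolly et al., 1990).

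Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 treats the Rastrigin function.

## 2 SF gradient estimation with untruncated Cauchy perturbations

**Definition 1 (Cauchy distribution).** The Cauchy density of scale $\delta>0$ is
$$h_\delta(y)=\frac{a_d\,\delta}{(\delta^2+\|y\|^2)^{(d+1)/2}},\qquad a_d=\frac{\Gamma(\frac{d+1}2)}{\pi^{(d+1)/2}}.$$
The truncated Cauchy law is $h_1$ conditioned on the unit ball.

Let $\mathbb H=\mathbb R^d\times(0,\infty)$, write $z=(x,\delta)$, and let $e$ be the unit vector in the $\delta$ direction. For bounded $f$ put
$$p(z,y)=h_\delta(y-x),\qquad g(z)=g_\delta(x)=\int p(z,y)f(y)\,dy .$$
Direct differentiation gives $\Delta_zp=0$ and, at $y=x+\delta u$,
$$\nabla_z\log p(z,y)=\frac{S(u)}\delta,\qquad S(u)=\left(\frac{(d+1)u}{1+\|u\|^2},\ \frac{\|u\|^2-d}{1+\|u\|^2}\right).\tag{2}$$
The first block of $S$ is the weight used in TCSF. The last entry will drive $\delta$. Define
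$$\mathcal Nf(x)=a_d\int\frac{\frac12\big(f(x+y)+f(x-y)\big)-f(x)}{\|y\|^{d+1}}\,dy=-(-\Delta)^{1/2}f(x).\tag{3}$$
At a stationary point the numerator can be replaced by $f(x+y)-f(x)$.

Throughout, $C$ denotes a finite constant that may change between occurrences.

**Proposition 1.** *Let $f\in C^3$ be bounded, with bounded derivatives up to order three. Then $g$ is harmonic in $\mathbb H$ and $\|\nabla g\|\le C_d\|f\|_{C^2}$. Moreover, $\nabla g$ extends to a Lipschitz function on $\overline{\mathbb H}$, and*
$$\nabla g(x,0)=(\nabla f(x),\ \mathcal Nf(x)).$$

*Proof.* Harmonicity follows from $\Delta_zp=0$. Derivatives in $x$ pass inside $\mathbb Ef(x+\delta u)$. The function
$$\partial_\delta h_\delta(y)=a_d\frac{\|y\|^2-d\delta^2}{(\delta^2+\|y\|^2)^{(d+3)/2}}$$
is even and integrates to zero, so $\partial_\delta g$ is its integral against the numerator in (3). That numerator is bounded in absolute value by $C\|f\|_{C^2}\min(1,\|y\|^2)$. Also $|\partial_\delta h_\delta(y)|\le da_d\|y\|^{-d-1}$, and $\partial_\delta h_\delta(y)\to a_d\|y\|^{-d-1}$ as $\delta\to0$. This gives the gradient bound and, by dominated convergence, the boundary value.

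The same bound applied to $\nabla f$ controls $\partial_\delta\nabla_xg$. Since $\partial_\delta^2g=-\Delta_xg$, all second derivatives of $g$ are bounded. ∎

We write $\ell>0$ for a Lipschitz constant of $\nabla g$. As in Mondal et al. (2022), let $c_2=\mathbb E[(d+1)(v^1)^2/(1+\|v\|^2)]$, where $v$ is truncated Cauchy and $v^1$ is its first coordinate.

> **Algorithm 1: Adaptive Cauchy smoothed functional algorithm**
>
> **Input:** step-sizes $\gamma_k$, decreasing floors $\varepsilon_k>0$, and $z_1=(x_1,\delta_1)$ with $\delta_1\ge\varepsilon_1$.
>
> **For** $k=1,2,\dots$
>
> 1. Draw $u_k\sim h_1$, measure $F_k=F(x_k+\delta_ku_k,\xi_k)$, and set $G_k=(G_k^x,G_k^\delta)=F_kS(u_k)/\delta_k$.
> 2. If $\delta_k\le2\varepsilon_k$, draw a truncated Cauchy $v_k$ and replace $G_k^x$ by the normalized TCSF estimate
> $$\frac{F(x_k+\delta_kv_k,\xi_k')-F(x_k,\xi_k'')}{c_2\,\delta_k}\cdot\frac{(d+1)v_k}{1+\|v_k\|^2}.$$
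> 3. Set $x_{k+1}=x_k-\gamma_kG_k^x$ and $\delta_{k+1}=\max\{\varepsilon_{k+1},\ \delta_k-\gamma_kG_k^\delta\}$.

All random draws are independent.

**Motivation for the two estimates.** The vector $S$ is bounded, so for a bounded objective Step 1 has finite variance without truncation. For small $\delta$, the mean of $G_k^\delta$ is close to $\mathcal Nf(x_k)$. If lower values of $f$ elsewhere outweigh the rise of $f$ around $x_k$, this mean is negative and the smoothing parameter grows again. Step 2 serves only to improve the final rate, because truncation reduces the bias in estimating $\nabla f$ from $O(\delta)$ to $O(\delta^2)$.

## 3 Convergence Results

### 3.1 Asymptotic convergence

Let $\mathcal F_k$ be generated by all draws before iteration $k$.

**Assumption 1.** $\gamma_k=\gamma_0k^{-\alpha}$ and $\varepsilon_k=\varepsilon_0k^{-\phi}$, where $\gamma_0,\varepsilon_0>0$, $\alpha\le1$, $\alpha+\phi>1$ and $\alpha-\phi>1/2$.

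**Assumption 2.** $f\in C^3$ is non-constant and bounded, with bounded derivatives up to order three.

**Assumption 3.** $F$ is jointly measurable, $\sup_y\mathbb E[F(y,\xi)^2]<\infty$, and $F(y,\xi)$ has a density for every $y$.

Assumption 1 is the step-size condition of Kiefer and Wolfowitz. It implies $\alpha>3/4$, $\phi>0$ and
$$\sum_k\gamma_k=\infty,\qquad\sum_k\zeta_k<\infty,\quad\text{where }\zeta_k=\gamma_k\varepsilon_k+\gamma_k^2/\varepsilon_k^2 .$$
Unbounded objectives are treated in Section 3.2. The noise may depend on the state, and a positive density can always be obtained by adding an independent Gaussian variable to each measurement.

**Lemma 1.** *Under Assumptions 1–3, $G_k=\nabla g(z_k)+b_k+M_k$, where $b_k$ is $\mathcal F_k$-measurable and the following hold.*

*(a) $\mathbb E[M_k|\mathcal F_k]=0$ and $\mathbb E[\|M_k\|^2|\mathcal F_k]\le\mathbb E[\|G_k\|^2|\mathcal F_k]\le C/\delta_k^2$.*

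*(b) $b_k^\delta=0$ and $\|b_k\|\le C\varepsilon_k$. If $\delta_k>2\varepsilon_k$, then $b_k=0$. Otherwise, $\|\mathbb E[G_k^x|\mathcal F_k]-\nabla f(x_k)\|\le C\varepsilon_k^2$.*

*(c) If $\delta_k>2\varepsilon_k$, the conditional law of $G_k$ has a density on $\mathbb R^{d+1}$. If the densities in Assumption 3 are everywhere positive, this conditional law has full support for every $\delta_k$.*

*Proof.* See Section 4.1.1.

**Theorem 1 (Strong convergence).** *Under Assumptions 1–3, almost surely every limit point of $(x_k,\delta_k)$ lies in $H^+\times\{0\}$, where*
$$H^+=\{x:\ \nabla f(x)=0,\ \ \mathcal Nf(x)\ge0\}.$$
*In particular, $\delta_k\to0$ and $\operatorname{dist}(x_k,H^+)\to0$ almost surely on the event $\sup_k\|z_k\|<\infty$.*

*Proof.* See Section 4.1.2.

**Proposition 2 (Stability).** *Suppose in addition that $f$ and its derivatives up to order two are $O(\|x\|^{-d-2})$ at infinity, and that $\int f<0$. Then $\sup_k\|z_k\|<\infty$ almost surely.*

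*Proof.* See Section 4.1.3.

We call a local minimizer non-degenerate if its Hessian is positive definite.

**Theorem 2 (Converse).** *Let Assumptions 1–3 hold with everywhere positive densities. If $x^*$ is a non-degenerate local minimizer with $\mathcal Nf(x^*)>0$, then $z_k\to(x^*,0)$ with positive probability, from every initial point.*

*Proof.* See Section 4.1.4.

**Theorem 3 (Rate).** *Let Assumptions 1–3 hold with $\alpha=1$ and $\phi=1/6$. Let $x^*$ be a local minimizer with $\mathcal Nf(x^*)>0$ and $\gamma_0\lambda_{\min}(\nabla^2f(x^*))>1/3$. Almost surely on the event $\Omega^*=\{z_k\to(x^*,0)\}$,*
$$\delta_k/\varepsilon_k\to1,\qquad\|x_k-x^*\|=o(k^{-1/3}\log k).$$
*Moreover, $k^{1/3}\|x_k-x^*\|\mathbf 1_{\Omega^*}$ is bounded in probability.*

*Proof.* See Section 4.1.5.

The exponent $1/3$ is minimax optimal for objectives with three derivatives (Chen, 1988).

**Remark 1 (Comparing with GSF and SPSA).** If $u$ is symmetric with a finite non-zero second moment, Taylor's formula and dominated convergence give
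$$\mathbb Ef(x+\delta u)=f(x)+\tfrac{\delta^2}2\,\mathbb E[u^T\nabla^2f(x)u]+o(\delta^2)$$
uniformly in $x$. For such kernels, every non-degenerate local minimizer of $f$ remains a strict local minimizer in $(x,\delta)$.

For truncated perturbations the obstruction applies to every update rule. The next statement is a noisy version of the principle that global optimization needs global information (Stephens and Baritompa, 1998).

**Proposition 3.** *Let $F(y,\xi)=f(y)+\xi$ with $\xi$ standard normal. Consider any procedure that chooses each measurement point from the earlier measurements and an independent random seed. Let $E$ be an event, determined by the seed and the measurements, on which the measurement points converge to $x^*$. If $f=\tilde f$ near $x^*$, then $\mathbb P_f(E)>0$ if and only if $\mathbb P_{\tilde f}(E)>0$.*

*Proof.* See Section 4.1.6.

**Remark 2 (Comparing with TCSF).** For bounded perturbations we may take $E=\{z_k\to(x^*,0)\}$. Any non-degenerate local minimizer of $f$ is the unique global minimizer of some $\tilde f$ that agrees with $f$ nearby. To construct $\tilde f$, keep the second-order Taylor polynomial and cut off the remainder. A truncated scheme that converges with $\delta_k\to0$ to the global minimizer of $\tilde f$ is therefore trapped on $f$ with positive probability. This holds however it adapts $\delta_k$ or transforms the measurements.

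### 3.2 Global convergence

We now replace Assumptions 2 and 3 by the following.

**Assumption 4.** $f\in C^3$ has bounded third derivatives, $\|\nabla^2f\|\le L$, and $\liminf_{\|x\|\to\infty}f(x)/\|x\|>0$.

**Assumption 5.** $F$ is jointly measurable. There is $\sigma>0$ such that, for every $y$, the variable $F(y,\xi)$ has a density and $\mathbb E\exp\big((F(y,\xi)-f(y))^2/\sigma^2\big)\le2$.

Fix $\beta>0$ and put $f_\beta=-e^{-\beta f}$. We measure $f_\beta(y)$ with the Poisson estimator (see Beskos et al., 2006). Draw $N$ from the Poisson law of mean $\nu=\beta^2\sigma^2$, take independent measurements $Y_0,\dots,Y_N$ at $y$, and return
$$F_\beta=-e^{-\beta Y_0}\prod_{j=1}^N\Big(1-\frac{\beta(Y_j-Y_0)}\nu\Big).\tag{4}$$

**Lemma 2.** *Under Assumptions 4 and 5, the pair $(f_\beta,F_\beta)$ satisfies (1), Assumptions 2 and 3, and the hypotheses of Proposition 2. If $F$ has everywhere positive densities, so does $F_\beta$.*

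*Proof.* See Section 4.2.1.

**Theorem 4 (Global convergence).** *Let Assumptions 1, 4 and 5 hold, and run Algorithm 1 on the measurements (4) from any initial point. Almost surely, the iterates are bounded and $\delta_k\to0$. In addition:*

*(a) Almost surely, every limit point $x$ of $(x_k)$ is stationary for $f$ and satisfies, for every global minimizer $x^*$,*
$$f(x)-f^*\le\frac{d+1}{2\beta}\log\Big(10+\frac{5\beta L\|x-x^*\|^2}d\Big).\tag{5}$$
*Hence $f(x)-f^*\le\frac{d+1}{2\beta}\log\beta+C/\beta$ for large $\beta$, where $C$ depends only on $f$.*

*(b) If $f^*$ is isolated among the stationary values of $f$, there is $\beta_0=\beta_0(f)$ such that $\operatorname{dist}(x_k,\arg\min f)\to0$ almost surely for every $\beta\ge\beta_0$.*

*(c) If all global minimizers are non-degenerate, then (b) applies, and for $\beta\ge\beta_0$ the sequence $x_k$ converges almost surely to one of them. The rates of Theorem 3 hold if $\alpha=1$, $\phi=1/6$ and $\gamma_0\beta e^{-\beta f^*}\lambda_{\min}(\nabla^2f)>1/3$ at each global minimizer.*

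*Proof.* See Section 4.2.2.

**Proposition 4 (Sharpness).** *Let the noise be additive and standard normal. There are a constant $C$ and objectives $f^D$, $0<D\le1$, satisfying Assumption 4 with common constants, with the following property. Each $f^D$ has a local minimizer whose value exceeds $\min f^D$ by $D$. The algorithm of Theorem 4 converges to it with positive probability whenever $\beta\ge1$ and $D\le\frac{d+1}{2\beta}\log\beta-C/\beta$.*

*Proof.* See Section 4.2.3.

## 4 Convergence proofs

We use three standard facts.

* **Almost supermartingales** (Robbins and Siegmund, 1971). Let $X_k,U_k\ge0$ be adapted, with $\mathbb E[X_{k+1}|\mathcal F_k]\le(1+t_k)X_k-U_k+t_k$ for a summable sequence $t_k\ge0$. Then almost surely $X_k$ converges and $\sum U_k<\infty$.
* **Gradient inequality** (Łojasiewicz, 1965). If $g$ is real-analytic near $\bar z$, there is $\vartheta\in(0,1)$ with $|g-g(\bar z)|^\vartheta\le C\|\nabla g\|$ near $\bar z$. The inequality persists when $\vartheta$ is increased.
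* **Abel summation.** If $w_k$ eventually decreases to zero and $\sum X_k/w_k$ converges, then $\sum_{j\ge k}X_j=o(w_k)$.

### 4.1 Asymptotic convergence proofs

#### 4.1.1 Proof of Lemma 1

By (2), the estimate in Step 1 has conditional mean $\int f(y)\nabla_zp(z_k,y)\,dy=\nabla g(z_k)$. The weights in Steps 1 and 2 are bounded, so (a) follows from Assumption 3.

In Step 2, expand $f(x_k+\delta_kv)$ to second order. Rotation invariance gives $\mathbb E[(d+1)vv^T/(1+\|v\|^2)]=c_2I$. The second-order term contributes an odd function of $v$, which has mean zero. The conditional mean is therefore $\nabla f(x_k)+O(\delta_k^2)$. Since $\|\nabla f(x_k)-\nabla_xg(z_k)\|\le\ell\delta_k$, we obtain (b).

For (c), observe that
$$S(u)=\frac{d+1}2\cdot\frac{(2u,\ \|u\|^2-1)}{1+\|u\|^2}-\frac{d-1}2\,e .$$
Thus $S$ is a stereographic parametrization of a sphere that encloses the origin. Consequently, $(t,u)\mapsto tS(u)$ maps each of $\{t>0\}$ and $\{t<0\}$ diffeomorphically onto the complement of a ray. The pair $(F_k,u_k)$ has a conditional density, so both claims follow when $\delta_k>2\varepsilon_k$.

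When $\delta_k\le2\varepsilon_k$, the blocks $G_k^x$ and $G_k^\delta$ are conditionally independent. If the densities are positive, each block has full support, because its scalar factor has full support given the perturbation and the direction of $v_k$ is uniform. ∎

#### 4.1.2 Proof of Theorem 1

We first show that limit points are stationary for $g$ on $\overline{\mathbb H}$. We then show that a limit point with $\delta>0$ would capture the sequence, and finally that capture has probability zero.

Iterating Step 3 gives, for $k>n$,
$$\delta_k=\max\Big\{\delta_n-\sum_{j=n}^{k-1}\gamma_jG_j^\delta,\ \ \max_{n<i\le k}\Big(\varepsilon_i-\sum_{j=i}^{k-1}\gamma_jG_j^\delta\Big)\Big\}.\tag{6}$$
Since $\varepsilon_i\le\delta_n$, we have $|\delta_k-\delta_n|\le\max_{n\le i\le k}|\sum_{j=i}^{k-1}\gamma_jG_j^\delta|$. The martingale $\sum\gamma_jM_j$ is bounded in $L^2$, and $\nabla g(z_j)+b_j$ is bounded. Hence, almost surely,
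$$\|z_k-z_n\|\le C\sum_{j=n}^{k-1}\gamma_j+o(1)\quad\text{as }n\to\infty,\text{ uniformly in }k\ge n.\tag{7}$$
In particular, $z_{k+1}-z_k\to0$.

**Lemma 3.** *Almost surely, every limit point of $(z_k)$ either lies in $H^+\times\{0\}$ or is a zero of $\nabla g$ in $\mathbb H$.*

*Proof.* We adapt the Moreau envelope argument of Davis and Drusvyatskiy (2019). Step 3 projects onto $\mathbb H_{k+1}$, where the sets $\mathbb H_k=\mathbb R^d\times[\varepsilon_k,\infty)$ increase with $k$. Let
$$V_k=\min_{z\in\mathbb H_k}\{g(z)+\ell\|z-z_k\|^2\}.$$
The minimand is strongly convex. Call its minimizer $\hat z_k$, and put $r_k=\|\hat z_k-z_k\|$. From $g(\hat z_k)+\ell r_k^2\le g(z_k)$ and Proposition 1, we get $r_k\le C$ and
$$\langle\nabla g(z_k),\hat z_k-z_k\rangle\le-\ell r_k^2/2 .$$
Since $\hat z_k\in\mathbb H_{k+1}$ and projection is non-expansive,
$$V_{k+1}\le g(\hat z_k)+\ell\|\hat z_k-z_k+\gamma_kG_k\|^2 .$$
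Lemma 1 now gives $\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-\ell^2\gamma_kr_k^2+C\zeta_k$. As $V_k\ge f^*$, it follows that $\sum\gamma_kr_k^2<\infty$ almost surely.

Suppose a limit point $\bar z$ is of neither stated type. Then $g$ has a feasible descent direction at $\bar z$, so some $z'\in\mathbb H$ satisfies $g(z')+\ell\|z'-\bar z\|^2<g(\bar z)$. By continuity, there are $\eta,\rho>0$ such that, for large $k$ with $z_k\in B(\bar z,2\rho)$,
$$\eta\le g(z_k)-V_k\le Cr_k .$$
Hence $\sum\gamma_k\mathbf 1\{z_k\in B(\bar z,2\rho)\}<\infty$. By (7), however, each late visit to $B(\bar z,\rho)$ begins a stay in $B(\bar z,2\rho)$ whose step-sizes sum to at least a fixed positive number. There are infinitely many such visits, a contradiction. ∎

**Lemma 4.** *Almost surely, if $(z_k)$ has a limit point $\bar z\in\mathbb H$, then it eventually stays in a compact subset of $\mathbb H$ and $\nabla g(z_k)\to0$.*

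*Proof.* This is a length estimate of the kind used by Absil et al. (2005) and Tadić (2015). Fix $\kappa\in(1-\alpha,\alpha-\frac12)$. For each integer $m\ge1$, the martingale $\sum j^\kappa\gamma_jM_j\mathbf 1\{\delta_j\ge1/m\}$ is bounded in $L^2$. So almost surely, for all $m$,
$$R_k^{(m)}:=\sum_{j\ge k}\gamma_jM_j\mathbf 1\{\delta_j\ge1/m\}=o(k^{-\kappa}).$$
Put $t_k=\sum_{j\ge k}\gamma_jj^{-2\kappa}=O(k^{1-\alpha-2\kappa})$.

The harmonic function $g$ is real-analytic. Choose $\rho$ and $m$ so that the gradient inequality holds on $\overline B(\bar z,2\rho)\subset\{\delta\ge1/m\}$. Since $2\kappa+\alpha-1>\kappa$, we may take $\vartheta<1$ large enough that $t_k^\vartheta=O(k^{-\kappa})$. Define
$$\tilde z_k=z_k-R_k^{(m)},\qquad q_k=\|\nabla g(\tilde z_k)\|+k^{-\kappa},\qquad E_k=g(\tilde z_k)-g(\bar z)+t_k .$$
By Lemma 3 and the gradient inequality, $g=g(\bar z)$ at every limit point in $\overline B(\bar z,2\rho)$. Hence $E_k\to0$ along the indices for which $z_k$ lies in that ball.

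For large $k$ with $z_k\in\overline B(\bar z,\rho)$, neither Step 2 nor the projection is active. Thus $\tilde z_{k+1}=\tilde z_k-\gamma_k\nabla g(z_k)$. Also $\|\nabla g(z_k)-\nabla g(\tilde z_k)\|\le k^{-\kappa}$ and $\ell\gamma_k\le1$. It follows that $\|\tilde z_{k+1}-\tilde z_k\|\le\gamma_kq_k$, that $q_{k+1}\le2q_k$, and that
$$g(\tilde z_{k+1})\le g(\tilde z_k)-\tfrac{\gamma_k}2\|\nabla g(\tilde z_k)\|^2+\tfrac{\gamma_k}2k^{-2\kappa}.$$
Therefore
$$E_k-E_{k+1}\ge\gamma_kq_k^2/4,\qquad\max(|E_k|,|E_{k+1}|)^\vartheta\le Cq_k .$$
Let $\varphi(t)=\operatorname{sgn}(t)|t|^{1-\vartheta}$. Integrating $\varphi'$ over $[E_{k+1},E_k]$ gives
$$\|\tilde z_{k+1}-\tilde z_k\|\le\gamma_kq_k\le C\big(\varphi(E_k)-\varphi(E_{k+1})\big).$$
Take a late index $n$ with $\|z_n-\bar z\|<\rho/2$. If the sequence subsequently left $\overline B(\bar z,\rho)$, first at time $\tau$, summation would give
$$\rho/2\le\|z_\tau-z_n\|\le C\big(\varphi(E_n)-\varphi(E_\tau)\big)+o(1)=o(1),$$
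which is impossible for large $n$. So the sequence stays in the ball, and Lemma 3 gives $\nabla g(z_k)\to0$. ∎

The next lemma uses the exact form of the Cauchy kernel. It needs no smoothness of $F$. We write $|A|$ for Lebesgue measure.

**Lemma 5 (Volume estimate).** *Let $K\subset\mathbb H$ be compact and convex. There are $\theta,C>0$ with the following property. For $z\in K$, draw $y\sim p(z,\cdot)$ and an independent $\xi$, and set*
$$Q_\gamma(z,A)=\mathbb P\big(z-\gamma F(y,\xi)\nabla_z\log p(z,y)\in A,\ \ \gamma|F(y,\xi)|\le\theta\big).$$
*Then $\int_KQ_\gamma(z,A)\,dz\le(1+C\gamma^2)|A|$ for all $\gamma>0$ and all Borel sets $A\subset K$.*

*Proof.* Up to a constant, $\log p(z,y)=\log\delta-(d+1)\log\|z-(y,0)\|$. Its $z$-derivatives of orders one and two are bounded on a convex neighborhood of $K$, uniformly in $y$.

Fix $y$, and put $s=\nabla_z\log p(\cdot,y)$ and $T(z)=z-ts(z)$. If $|t|\le\theta$ with $\theta$ small, then $T$ is injective on that neighborhood and has Jacobian determinant $J\ge1/2$. Whenever $z$ and $T(z)$ lie in $K$,
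$$\log\frac{p(T(z),y)\,J(z)}{p(z,y)}=-t\big(\|s(z)\|^2+\operatorname{div}s(z)\big)+O(t^2),$$
uniformly in $y$. The first-order term vanishes, because
$$\|s\|^2+\operatorname{div}s=\frac{\Delta_zp}p=0 .$$
Hence $p(z,y)\le(1+Ct^2)\,p(T(z),y)J(z)$. A change of variables gives
$$\int_K\mathbf 1_A(T(z))\,p(z,y)\,dz\le(1+Ct^2)\int_Ap(z',y)\,dz' .$$
Put $t=\gamma F(y,\xi)$, and integrate first over those $\xi$ with $|t|\le\theta$ and then over $y$. The claim follows from Assumption 3 and $\int p(z',y)\,dy=1$. ∎

*Proof of Theorem 1.* Let $K=\{\|x\|\le m,\ 1/m\le\delta\le m\}$ for an integer $m\ge2$. By Lemmas 3 and 4, it suffices to show that, for each such $K$, the event that $z_k\in K$ eventually and $\nabla g(z_k)\to0$ has probability zero.

Since $\mathbb P(\gamma_k|F_k|>\theta)\le C\gamma_k^2$, almost surely $\gamma_k|F_k|\le\theta$ for all large $k$. Fix $n\ge2$ with $2\varepsilon_{n-1}<1/m$, and for $k\ge n$ let
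$$\mathcal E_k=\{z_j\in K\text{ for }n-1\le j\le k,\quad\gamma_j|F_j|\le\theta\text{ for }n\le j<k\}.$$
It is enough to show, for each such $n$, that $\mathcal E=\bigcap_k\mathcal E_k\cap\{\nabla g(z_k)\to0\}$ is null.

Put $\mu_k(A)=\mathbb P(\mathcal E_k,\ z_k\in A)$. From time $n-1$ on, a transition from $K$ to $K$ uses neither Step 2 nor the projection. So $\mu_n$ is absolutely continuous by Lemma 1(c), and
$$\mu_{k+1}(A)=\int Q_{\gamma_k}(z,A)\,\mu_k(dz),\qquad A\subset K.$$
Given $\eta>0$, split $\mu_n$ into a part with density at most some $\Lambda<\infty$ and a part of mass at most $\eta$. By Lemma 5 and induction,
$$\mu_k(A)\le\Lambda\Pi\,|A|+\eta\quad\text{for all }k\ge n,\qquad\Pi=\prod_j(1+C\gamma_j^2)<\infty .$$
Take $A_r=\{z\in K:\|\nabla g(z)\|\le r\}$. Fatou's lemma gives $\mathbb P(\mathcal E)\le\Lambda\Pi|A_r|+\eta$.

Because $f$ is non-constant, $\|\nabla g\|^2$ is a real-analytic function on $\mathbb H$ that is not identically zero. Its zero set is therefore null, and $|A_r|\to0$ as $r\to0$. Letting $r\to0$ and then $\eta\to0$ completes the proof. ∎

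#### 4.1.3 Proof of Proposition 2

Put $m=-\int f>0$ and $P(z)=a_d\delta\|z\|^{-d-1}$, so that $p(z,y)=P(z-(y,0))$. We claim that
$$\nabla g(z)=-m\nabla P(z)+O(\|z\|^{-d-2})\quad\text{as }\|z\|\to\infty\text{ in }\mathbb H.\tag{8}$$
Fix $z$. With a smooth cutoff at scale $\|z\|$, write $f=f_1+f_2$, where $f_1$ is supported in $\|y\|\le\|z\|/2$ and $f_2$ vanishes on $\|y\|\le\|z\|/4$. Then $\|f_2\|_{C^2}=O(\|z\|^{-d-2})$, so Proposition 1 bounds the contribution of $f_2$. On the support of $f_1$, homogeneity of $P$ gives
$$\|\nabla P(z-(y,0))-\nabla P(z)\|\le C\|y\|\,\|z\|^{-d-2}.$$
Since $\int\|y\||f(y)|\,dy<\infty$ and $\int f_1=-m+O(\|z\|^{-2})$, we obtain (8).

For $A>0$ and $\|z\|\ge2A$,
$$-\langle z-Ae,\nabla P(z)\rangle=\frac{a_d}{\|z\|^{d+1}}\Big(d\delta+A-\frac{A(d+1)\delta^2}{\|z\|^2}\Big)\ge\frac{a_dA}{\|z\|^{d+1}} .$$
The error in (8) contributes at most $C\|z\|^{-d-1}$ to $\langle z-Ae,\nabla g(z)\rangle$, with $C$ independent of $A$. We can therefore fix $A\ge\varepsilon_1$ so large that $\langle z-Ae,\nabla g(z)\rangle\ge0$ whenever $\|z\|\ge2A$.

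Let $\Psi(z)=(\|z-Ae\|-3A)_+^2$. Its gradient is 2-Lipschitz and satisfies $\|\nabla\Psi\|\le1+\Psi$ and $\langle\nabla\Psi,\nabla g\rangle\ge0$. The projection does not increase $\Psi$, because $Ae\in\mathbb H_{k+1}$. Lemma 1 gives
$$\mathbb E[\Psi(z_{k+1})|\mathcal F_k]\le(1+C\zeta_k)\Psi(z_k)+C\zeta_k .$$
Hence $\Psi(z_k)$ converges almost surely, and the iterates are bounded. ∎

#### 4.1.4 Proof of Theorem 2

Choose $r>0$ so small that two conditions hold on $\{\|x-x^*\|\le r,\ 0\le\delta\le2r\}$: first, $\partial_\delta g\ge\ell r$; second, $\langle x-x^*,\nabla f(x)\rangle>0$ for $x\ne x^*$.

Put $z_k^*=(x^*,\varepsilon_k)$ and $W_k=\|z_k-z_k^*\|^2$. If $\varepsilon_k\le r$ and $W_k\le r^2$, then
$$\langle z_k-z_k^*,\nabla g(z_k)\rangle\ge-\ell r\delta_k+\ell r(\delta_k-\varepsilon_k)=-\ell r\varepsilon_k .$$
The projection does not increase the distance to $z_{k+1}^*$. So, under the same conditions,
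$$\mathbb E[W_{k+1}|\mathcal F_k]\le W_k+t_k,\qquad t_k=C(\zeta_k+\varepsilon_k-\varepsilon_{k+1}).$$
Choose $n\ge2$ with $\varepsilon_n\le r$ and $\sum_{k\ge n}t_k\le r^2/4$. The event $\{W_n<r^2/4\}$ has positive probability by Lemma 1(c). The process $W_k+\sum_{j\ge k}t_j$, $k\ge n$, stopped when $W_k$ first exceeds $r^2$, is a non-negative supermartingale. By the maximal inequality, given $W_n<r^2/4$, it is never stopped with probability at least $1/2$. On that event Theorem 1 leaves $(x^*,0)$ as the only limit point. ∎

#### 4.1.5 Proof of Theorem 3

Let $R_k=\sum_{j\ge k}\gamma_jM_j$. Since $\mathbb E\|M_j\|^2\le Cj^{1/3}$, the martingale $\sum_{j\ge2}j^{1/3}(\log j)^{-1}\gamma_jM_j$ is bounded in $L^2$, and
$$\mathbb E\|R_k\|^2\le Ck^{-2/3},\qquad R_k=o(k^{-1/3}\log k)\ \text{ a.s.}\tag{9}$$

Work on $\Omega^*$. Put $c=\mathcal Nf(x^*)/2$ and fix $\eta>0$. For all $j$ beyond some random index $n$,
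$$\partial_\delta g(z_j)\ge c,\qquad\|R_j\|\le\eta\varepsilon_j,\qquad(1+\eta)(\varepsilon_j-\varepsilon_{j+1})\le c\gamma_j .$$
The first entry in (6) tends to $-\infty$. The entry with index $i$ is at most
$$(1+\eta)\varepsilon_i-c\sum_{j=i}^{k-1}\gamma_j+\eta\varepsilon_k\le(1+2\eta)\varepsilon_k .$$
Thus $\delta_k/\varepsilon_k\to1$, and Step 2 is eventually used at every iteration.

Write $\nabla f(x_k)=B_k(x_k-x^*)$ with symmetric $B_k\to\nabla^2f(x^*)$. Put $y_k=x_k-x^*-R_k^x$, where $R_k^x$ is the first block of $R_k$. By Lemma 1(b), eventually
$$y_{k+1}=(I-\gamma_kB_k)y_k-\gamma_kB_kR_k^x+O(k^{-4/3}).$$
Fix $\lambda$ with $1/3<\lambda<\gamma_0\lambda_{\min}(\nabla^2f(x^*))$. Eventually $\|I-\gamma_kB_k\|\le1-\lambda/k$. Iterating, we find a finite random $Z$ and a deterministic $C$ such that
$$\|y_k\|\le Zk^{-\lambda}+Ck^{-\lambda}\sum_{j<k}j^{\lambda-1}\big(j^{-1/3}+\|R_j\|\big).$$
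By (9), the last term and $\|R_k\|$ are $o(k^{-1/3}\log k)$ almost surely and have expectation $O(k^{-1/3})$. Both rate statements follow. ∎

#### 4.1.6 Proof of Proposition 3

Let $U$ be a neighborhood of $x^*$ on which $f=\tilde f$. Let $E_n$ be the part of $E$ on which all measurement points after the $n$-th lie in $U$, so that $E=\bigcup_nE_n$.

The joint laws of the seed and the first $n$ measurements under $f$ and $\tilde f$ are equivalent, since the normal density is positive. Given these data, drive both runs with the same later noise variables. The runs coincide as long as the measurement points stay in $U$, so $E_n$ has the same conditional probability in both. Hence $\mathbb P_f(E_n)>0$ if and only if $\mathbb P_{\tilde f}(E_n)>0$. ∎

### 4.2 Global convergence proofs

#### 4.2.1 Proof of Lemma 2

The function $f_\beta$ is negative. It decays exponentially together with its derivatives up to order three, because $f$ grows at least linearly and its derivatives grow at most linearly. This verifies the conditions on the objective.

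For i.i.d. integrable $X_j$ independent of $N$, we have $\mathbb E\prod_{j\le N}X_j=e^{\nu(\mathbb EX_1-1)}$. Conditioning on $Y_0$ gives $\mathbb E[F_\beta|Y_0]=-e^{-\beta f(y)}$ and
$$\mathbb E[F_\beta^2|Y_0]=e^{-2\beta f(y)}\exp\frac{\operatorname{Var}(Y_1)+(Y_0-f(y))^2}{\sigma^2}.$$
Assumption 5 and Jensen's inequality give $\mathbb EF_\beta^2\le4e^{-2\beta f^*}$.

On $\{N=0\}$, the variable $F_\beta=-e^{-\beta Y_0}$ has a density. On $\{N\ge1\}$, it is an affine function of $Y_N$ with almost surely non-zero slope. This proves both statements about densities. ∎

#### 4.2.2 Proof of Theorem 4

By Lemma 2, Proposition 2 and Theorem 1, almost surely the iterates are bounded, $\delta_k\to0$, and every limit point $x$ satisfies $\nabla f(x)=0$ and $\mathcal Nf_\beta(x)\ge0$.

(a) Fix such an $x$, and put
$$D=f(x)-f^*,\qquad v=x^*-x,\qquad a=\beta L/2,\qquad s=d/2 .$$
Let $w(y)=e^{-\beta(f(x+y)-f(x))}$ and $q(y)=e^{-a\|y\|^2}$. Both $x$ and $x^*$ are stationary, so the Hessian bound gives
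$$w(y)\ge q(y),\qquad w(y)\ge e^{\beta D}q(y-v).\tag{10}$$
The condition $\mathcal Nf_\beta(x)\ge0$ says that $\int(w-1)\|y\|^{-d-1}dy\le0$. Therefore
$$\int\frac{w-q}{\|y\|^{d+1}}\,dy\le\int\frac{1-q}{\|y\|^{d+1}}\,dy=\frac{2\pi^s}{\Gamma(s)}\sqrt{\pi a}.$$
The integrand on the left is non-negative, so we may replace $\|y\|^{-d-1}$ there by the smaller weight $\psi(y)=(s/a+\|y\|^2)^{-s-1/2}$. Using $\int q=(\pi/a)^s$ and $\psi\le(a/s)^{s+1/2}$, we get
$$\int w\psi\le\Big(\frac\pi a\Big)^s\Big(\frac as\Big)^{s+1/2}\Big(1+\frac{2\sqrt\pi\,s^{s+1/2}}{\Gamma(s)}\Big).$$
The Gaussian law with density proportional to $q(y-v)$ has second moment $\|v\|^2+s/a$. So the second bound in (10) and Jensen's inequality give
$$\int w\psi\ge e^{\beta D}\Big(\frac\pi a\Big)^s\Big(\frac{2s}a+\|v\|^2\Big)^{-s-1/2}.$$
Combining these with Stirling's bound $\Gamma(s)\ge\sqrt{2\pi}\,s^{s-1/2}e^{-s}$ yields
$$e^{\beta D}\le\big(1+\sqrt2\,se^s\big)\Big(2+\frac{\beta L\|v\|^2}d\Big)^{s+1/2}.$$
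Since $se^s\le5^s$ and $s\ge1/2$, the first factor is at most $5^{s+1/2}$. This proves (5).

The growth condition gives $\|v\|\le C(1+D)$. For $\beta\ge1$, inequality (5) then implies $\beta D\le\frac{d+1}2\log(C\beta)+(d+1)D$. Solving for $D$ gives the second claim.

(b) Choose $\beta_0$ so that, for all $\beta\ge\beta_0$, the bound in (a) is smaller than the gap between $f^*$ and the other stationary values.

(c) Non-degenerate global minimizers are isolated stationary points, and the sublevel sets of $f$ are compact. Hence the global minimizers are finite in number and $f^*$ is an isolated stationary value. By (b) and $x_{k+1}-x_k\to0$, the sequence converges to one of them. At any global minimizer $x^*$, the integrand in (3) for $f_\beta$ is non-negative and not identically zero, so $\mathcal Nf_\beta(x^*)>0$. Finally, $\nabla^2f_\beta(x^*)=\beta e^{-\beta f^*}\nabla^2f(x^*)$, and Theorem 3 applies. ∎

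#### 4.2.3 Proof of Proposition 4

Fix points $x',x''$ at distance 3. Let $f^0$ satisfy Assumption 4, vanish at both points, and obey $f^0(x)\ge c\min(\|x-x'\|,\|x-x''\|)^2$ for some $c>0$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(x'')=0$, and $\chi=1$ outside $B(x'',1)$. Put $f^D=f^0+D\chi$. Then $\min f^D=0$, and $x'$ is a non-degenerate local minimizer with value $D$.

The sign of $\mathcal N(f^D)_\beta(x')$ is that of
$$\int\frac{1-e^{-\beta(f^D(x'+y)-D)}}{\|y\|^{d+1}}\,dy .$$
The integrand is non-negative when $x'+y\notin B(x'',1)$. For $\beta\ge1$, the region $\|y\|\le\beta^{-1/2}$ contributes at least $c'\beta^{1/2}$, with $c'>0$. The region $x'+y\in B(x'',1)$ contributes at least $-Ce^{\beta D}\beta^{-d/2}$. The integral is thus positive whenever $e^{\beta D}<(c'/C)\beta^{(d+1)/2}$. Lemma 2 and Theorem 2 complete the proof. ∎

## 5 An example

The multimodal benchmark in Mondal et al. (2022) is the Rastrigin function
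$$f(x)=\sum_{i=1}^dr(x^i),\qquad r(t)=t^2+10(1-\cos2\pi t).$$
It satisfies Assumption 4 with $L=397$, and $f(x)\ge\|x\|^2$ with $f(0)=0$.

At a limit point $x$, put $\tau=2\beta f(x)/(d+1)$. Then $\beta\|x\|^2/d\le\tau$, so (5) gives $e^\tau\le10+1985\tau$. This forces $\tau<10$, that is, $f(x)<5(d+1)/\beta$.

Since $r'>0$ on $(0,\frac12]$, every non-zero stationary point has a coordinate $t$ with $|t|>\frac12$. If $|t|\le\frac{11}{12}$, then $r(t)\ge10(1-\cos\frac\pi6)>1$. If $|t|>\frac{11}{12}$, then $r(t)\ge t^2>\frac56$. So every non-zero stationary point has $f>5/6$.

Hence, under Assumptions 1 and 5, **any $\beta\ge6(d+1)$ gives $x_k\to0$ almost surely, in every dimension and from every initial point.**

## 6 Conclusions and future work

The tail of the Cauchy distribution gives the smoothed objective a non-zero slope in the smoothing parameter at $\delta=0$, equal to $-(-\Delta)^{1/2}f$. An SF algorithm that follows this slope selects among local minima by a non-local test. After an exponential transform with large enough $\beta$, only global minimizers pass the test, provided $f^*$ is an isolated stationary value. Truncation remains useful in the final phase, where it gives the rate $k^{-1/3}$.

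Our results are asymptotic. They do not bound the time needed to reach the global basin, which can be very long in high dimension, and the threshold $\beta_0$ depends on $f$. Theorems 1 and 2 do not decide the case $\mathcal Nf=0$, or the fate of saddle points of $f$ that lie in $H^+$. Finite-time bounds and a rule for learning $\beta$ are natural next questions.

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.

Caffarelli, L., and Silvestre, L. (2007). An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* 32.

Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16.

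Connolly, C. I., Burns, J. B., and Weiss, R. (1990). Path planning using Laplace's equation. *Proc. IEEE ICRA*.

Davis, D., and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.

Dippon, J., and Fabian, V. (1994). Stochastic approximation of global minimum points. *J. Statist. Plann. Inference* 41.

Gelfand, S. B., and Mitter, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29.

Ghoshdastidar, D., Dukkipati, A., and Bhatnagar, S. (2012). Smoothed functional algorithms for stochastic optimization using q-Gaussian distributions. arXiv:1206.4832.

Iwakiri, H., Wang, Y., Ito, S., and Takeda, A. (2022). Single loop Gaussian homotopy method for non-convex optimization. arXiv:2203.05717.

Jang, K., Cho, T., Zhang, J., Xu, P., and Lee, K. (2026). Probabilistic smoothing with ratio-monotone transforms for global optimization. arXiv:2605.27316.

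Katkovnik, V. Ya., and Kulchitsky, O. Yu. (1972). Convergence of a class of random search algorithms. *Autom. Remote Control* 33.

Kiefer, J., and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHES notes.

Mondal, A., Prashanth, L. A., and Bhatnagar, S. (2022). A gradient smoothed functional algorithm with truncated Cauchy random perturbations for stochastic optimization. arXiv:2208.00290.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

Robbins, H., and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.

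Stephens, C. P., and Baritompa, W. (1998). Global optimization requires global information. *J. Optim. Theory Appl.* 96.

Styblinski, M. A., and Tang, T.-S. (1990). Experiments in nonconvex optimization: stochastic approximation with function smoothing and simulated annealing. *Neural Networks* 3.

Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125.

Wierstra, D., Schaul, T., Glasmachers, T., Sun, Y., and Schmidhuber, J. (2011). Natural evolution strategies. arXiv:1106.4487.

Xu, C. (2024). Global optimization with a power-transformed objective and Gaussian smoothing. arXiv:2412.05204.

Xu, C. (2025). Power homotopy for zeroth-order non-convex optimizations. arXiv:2511.13592.

Yakowitz, S. (1993). A globally convergent stochastic approximation. *SIAM J. Control Optim.* 31.
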